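# Multi-channel Opportunistic Access: Diminishing Returns in Restless Bandits with Multiple Plays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user with $k$ radios senses $k$ of $n$ independent, identical two-state Markov channels in every slot, and earns one unit for each good channel found. Ahmad and Liu showed that greedy sensing is optimal when the channels are positively correlated in time. This paper asks whether each additional radio is worth at most as much as the previous one. We show that the answer is yes, for all system sizes, horizons and initial states, if and only if the correlation is nonnegative. In that case channels are also substitutes for one another, and radios and channels are complements. These facts follow from a general theorem: for restless bandits with identical monotone arms, optimality of a priority rule forces the exact value to be submodular in the arms and concave in the number of plays. Under every negative correlation a second radio can be worth more than the first. If the transition probabilities are also positive and $n\ge 2k$, the optimal throughput is $mk-\Theta(\sqrt k)$ for an explicit $m$, so the failure persists in the long run.

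## I. Introduction

Consider $n$ independent copies of a Markov chain on $\{0,1\}$ with transition probabilities $p_{ij}$. In every slot a user inspects $k$ of them and is paid one unit for each that is in state $1$. The others evolve unseen. This is a partially observed Markov decision problem, and a restless bandit with multiple plays [7]. We study how its optimal value depends on $k$ and on the set of chains.

In opportunistic spectrum access the chains are channels, state $1$ means that a channel is usable, and $k$ is the number of radios. A designer who buys radios, or divides them among bands, needs to know whether they have diminishing returns. Two effects compete. A new radio is left with channels that the others passed over. But it also gathers information that the others can use. The usual time-sharing proof of concavity does not apply, because the limit of $k$ holds in every slot.

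Work on this model has concentrated on the optimal policy. For $p_{11}\ge p_{01}$, greedy sensing was proved optimal for $k=1$, $n=2$ in [3], for $k=1$ and all $n$ in [2], and for all $k$ and $n$ by Ahmad and Liu [1]. Other reward and channel models are treated in [5], [6], and throughput bounds appear in [3], [4]. The result closest to ours is Weber's theorem [8] that the value of a classical bandit, with one play and frozen passive arms, is submodular in the set of arms. For restless bandits, concavity in $k$ is known for the Lagrangian upper bound [9]. We know of no such result for the exact value of the present problem.

We show that this value has diminishing returns precisely under the condition of [1]. The positive half rests on two observations. First, an optimal priority rule changes its action only where two arms tie, and a kink in that position is compatible with submodularity. Second, losing a play is equivalent to gaining an arm that must always be played.

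Section II gives the model and Section III the preliminaries. Sections IV and V treat positive and negative correlation. Section VI relates the results to the bandit literature, and Section VII concludes.

## II. Problem Formulation

The information state is $\bar\omega\in[0,1]^n$, where the *belief* $\omega_i$ is the conditional probability that channel $i$ is good. A sensed channel has next belief $p_{11}$ with probability $\omega_i$, and $p_{01}$ otherwise. An unsensed channel has next belief
$$\tau(\omega_i)=p_{01}+\lambda\omega_i,\qquad \lambda:=p_{11}-p_{01}.$$
For $\lambda<1$, let $\omega_o=p_{01}/(1-\lambda)$ be the fixed point of $\tau$.

Fix a horizon $T$ and a discount factor $\beta\in[0,1]$. For $0\le k\le n$, let $V_t^k(\bar\omega)$ be the largest expected discounted reward over slots $t,\dots,T$, and put $V^k=V_1^k$.

Whenever we discuss long-run behavior, we assume
$$\gamma:=\min\{p_{00},p_{01},p_{10},p_{11}\}>0.$$
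The *optimal throughput* is $\rho(n,k)=\lim_{T\to\infty}V^k(\bar\omega)/T$, with $\beta=1$. Section III shows that this limit exists and does not depend on $\bar\omega$.

A *system* is a pair $S=(k,\bar\omega)$, with value $V(S)=V^k(\bar\omega)$. We consider four operations on systems:

- **(a)** add a channel with a specified belief;
- **(b)** raise the belief of a specified channel to a specified value;
- **(c)** remove a radio;
- **(d)** remove a radio together with a specified channel.

Our question is how performing one operation changes the effect of another.

## III. Preliminaries

### A. Ordered bandits

An *ordered bandit* has identical arms with a Borel state space $X\subseteq[0,1]$. Exactly $k$ arms are active ($a=1$) in each slot, and the rest are passive ($a=0$). An arm in state $x$ earns $r_a(x)\in[0,1]$ and moves to $\phi_a(x,\xi)$. The maps are measurable, and the variables $\xi$ are i.i.d. over arms and slots. With $a_i=\mathbf 1\{i\in A\}$ and $V^k_{T+1}=0$, the dynamic program is
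$$V_t^k(x)=\max_{|A|=k}Q_t(x;A),$$
$$Q_t(x;A)=\sum_i r_{a_i}(x_i)+\beta\,E\,V_{t+1}^k\big(\phi_{a_1}(x_1,\xi_1),\dots,\phi_{a_n}(x_n,\xi_n)\big).\tag{1}$$
Operations (a)–(d) apply here, with arms for channels and plays for radios.

Call $A$ a *top set* of a real vector $x$ if $x_i\ge x_j$ whenever $i\in A$ and $j\notin A$. We use two conditions.

- **(M)** Both $\phi_0(x,\xi)$ and $\phi_1(x,\xi)$ are nondecreasing in $x$.
- **(G)** For all $n,k,t,x$, every top set of size $k$ attains the maximum in (1).

The channel model is an ordered bandit with $r_1(\omega)=\omega$, $r_0=0$, $\phi_0=\tau$ and $\phi_1(\omega,\xi)=p_{01}+\lambda\mathbf 1\{\xi<\omega\}$, where $\xi$ is uniform on $[0,1)$. It satisfies (M) when $\lambda\ge0$. Apart from standard dynamic programming, the only earlier result we need is the following.

**Theorem A** (Ahmad and Liu [1, Theorem 1]). *If $p_{11}\ge p_{01}$, the channel model satisfies (G) for every $T$ and every $\beta\in[0,1]$.*

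### B. Submodularity

A function $F$ on $Y^N$, with $Y\subseteq\mathbb R$, is *submodular* if, for any two coordinates and any fixed values of the others,
$$F(u,v)+F(u',v')\le F(u',v)+F(u,v')\qquad(u\le u',\ v\le v').\tag{2}$$
This property is preserved by sums, by expectations, and by applying a nondecreasing map to each coordinate. It is not generally preserved by maxima [16].

### C. Long-run throughput

**Lemma 1.** *Let $\gamma>0$ and $\beta=1$. Take a reference system of at most $n$ channels with the same transition probabilities and any initial information state, possibly random. Run it under a Markov policy that senses $D_t$ channels in slot $t$, with no limit on $D_t$. Let $J$ be its expected total reward, and let $R=E\sum_{t\le T}(D_t-k)^+$. Then for every $\bar\omega\in[0,1]^n$,*
$$V^k(\bar\omega)\ge J-(1+1/\gamma)(n+R).$$

The proof adapts the virtual-advice construction of Hong, Xie, Chen and Wang [13], and is given in the Appendix.

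Taking an optimal $k$-radio policy as the reference shows that the initial state affects $V^k$ by at most $(1+1/\gamma)n$. Since $\sup_{\bar\omega}V^k(\bar\omega)$ is subadditive in $T$, the throughput $\rho(n,k)$ is well defined.

## IV. Diminishing Returns under Positive Correlation

Our main result says that any two of the four operations are substitutes.

**Theorem 1.** *Consider an ordered bandit satisfying (M) and (G), such as the channel model with $p_{11}\ge p_{01}$. Let $O$ and $O'$ be operations of types (a)–(d), possibly of the same type. Suppose that they do not act on the same arm of $S$, and that together they remove at most $k$ plays. Then*
$$V(S)+V(OO'S)\le V(OS)+V(O'S).\tag{3}$$

The proof uses three lemmas. The first identifies a maximum that does preserve submodularity.

**Lemma 2.** *Let $F=\max_{|A|=k}Q_A$ on $Y^N$, where every $Q_A$ is submodular. Suppose that at each point the maximum is attained by every top set of size $k$. Then $F$ is submodular.*

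*Proof.* Fix two coordinates, values $u<u'$ and $v<v'$ for them, and values for the other coordinates. Let $\Gamma$ be the finite set of all these values. Subdivide the rectangle $[u,u']\times[v,v']$ at the points of $\Gamma$. The inequalities (2) for the small rectangles add up to (2) for the large one. We may therefore assume that $u,u'$ are consecutive in $\Gamma$, and likewise $v,v'$.

Let $z$ be the real vector with entries $(u+u')/2$ and $(v+v')/2$ in the two coordinates and the fixed values elsewhere. Choose a top set $A$ of $z$ of size $k$.

Rounding every entry of $z$ down to $\Gamma$ gives the corner $(u,v)$. Rounding every entry up gives the corner $(u',v')$. Both roundings are nondecreasing maps, so $A$ is a top set at both corners. Hence
$$\begin{aligned}F(u,v)+F(u',v')&=Q_A(u,v)+Q_A(u',v')\\&\le Q_A(u',v)+Q_A(u,v')\\&\le F(u',v)+F(u,v').\qquad\square\end{aligned}$$

To vary the number of plays, we enlarge the state space to $Y=X\cup\{\bot,\top\}$, where $\bot=-1$ and $\top=2$. Both new states are absorbing under both actions, so (M) still holds. With $N$ arms, set $M=NT$. An active arm earns $M$ in state $\top$ and $-M$ in state $\bot$. A passive arm earns nothing in either. Let $U_t$ be the value of this enlarged bandit with $k\le N$ plays, and let $\widetilde Q_t$ be its action values as in (1).

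For $y\in Y^N$, let $g(y)$ count the entries equal to $\top$. Let $y^\circ$ be the vector of *ordinary* entries, meaning those in $X$, and let $n(y)$ be its length. Put $\chi(\top)=1$, $\chi(\bot)=-1$, and $\chi=0$ on $X$. Finally, define
$$C(y)=\max_{|A|=k}\sum_{i\in A}\chi(y_i),\qquad \kappa(y)=\min\{n(y),(k-g(y))^+\},\qquad H_t=\sum_{j=0}^{T-t}\beta^j .$$

**Lemma 3.** *Under (G), every top set of size $k$ is optimal in the enlarged bandit, and*
$$U_t(y)=M\,C(y)\,H_t+V_t^{\kappa(y)}(y^\circ).\tag{4}$$

*Proof.* Both sides vanish at $T+1$. Assume (4) at $t+1$. Transitions do not change $C$ or $\kappa$, so
$$\widetilde Q_t(y;A)=M\sum_{i\in A}\chi(y_i)+\beta MC(y)H_{t+1}+B(A).$$
Here $B(A)$ is the immediate reward of the ordinary arms, plus $\beta$ times the expectation of $V_{t+1}^{\kappa(y)}$ at their next state. In particular $B(A)\le NT=M$.

If $A$ does not attain $C(y)$, it falls short by at least one. Then $\widetilde Q_t(y;A)\le MC(y)H_t$, which is at most the right side of (4).

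The sets attaining $C(y)$ are those that take arms in state $\top$ first, then ordinary arms, then arms in state $\bot$. The ordinary part $A^\circ$ of such a set has size $\kappa(y)$, and
$$\widetilde Q_t(y;A)=MC(y)H_t+Q_t(y^\circ;A^\circ).$$
This too is at most the right side of (4). If $A$ is a top set of $y$, then it attains $C(y)$ and $A^\circ$ is a top set of $y^\circ$. Condition (G) then gives equality. $\square$

**Lemma 4.** *Under (M) and (G), $U_t$ is submodular on $Y^N$ for every $t$.*

*Proof.* The claim is trivial at $T+1$. Suppose that $U_{t+1}$ is submodular, and fix $A$. The immediate reward in $\widetilde Q_t(\cdot\,;A)$ is a sum of functions of one coordinate each. By (M), the continuation term is an average of compositions of $U_{t+1}$ with coordinatewise nondecreasing maps. So $\widetilde Q_t(\cdot\,;A)$ is submodular. Lemma 3 allows us to apply Lemma 2 to $U_t=\max_A\widetilde Q_t(\cdot\,;A)$. $\square$

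*Proof of Theorem 1.* Say that $y$ *represents* the system $(k-g(y),y^\circ)$ when $0\le k-g(y)\le n(y)$. For such $y$, equation (4) becomes
$$U_1(y)=MH_1\,g(y)+V^{k-g(y)}(y^\circ).\tag{5}$$
Represent $S=(k,x)$ by $y=(x,\bot,\bot)$. Each operation raises one coordinate of $y$:

| Operation | Change of coordinate |
|---|---|
| (a) | from $\bot$ to an ordinary state |
| (b) | from an ordinary state to a higher one |
| (c) | from $\bot$ to $\top$ |
| (d) | from an ordinary state to $\top$ |

By hypothesis, $O$ and $O'$ can be performed on different coordinates, and the four resulting vectors represent $S$, $OS$, $O'S$ and $OO'S$. Apply Lemma 4 to these vectors and substitute (5). The terms in $g$ cancel, because $g$ is a sum of functions of one coordinate each. What remains is (3). $\square$

Three special cases answer the question posed in the introduction.

**Corollary 1.** *Let $p_{11}\ge p_{01}$. The following hold for every $T$, $\beta$ and $\bar\omega\in[0,1]^n$.*

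1. *Radios are substitutes: for $1\le k<n$,*
$$V^{k+1}(\bar\omega)-V^k(\bar\omega)\le V^k(\bar\omega)-V^{k-1}(\bar\omega).$$
2. *Channels are substitutes: for $k\le n$ and $x,y\in[0,1]$,*
$$V^k(\bar\omega,x,y)-V^k(\bar\omega,y)\le V^k(\bar\omega,x)-V^k(\bar\omega).$$
3. *Radios and channels are complements: for $1\le k\le n$, the increment $V^k-V^{k-1}$ does not decrease when a channel is added or a belief is raised.*

*Proof.* For the first claim use (c) twice, and for the second use (a) twice. For the third use (c) together with (a) or (b). $\square$

For throughput, the natural coordinates are the number of radios $k$ and the number of spare channels $b=n-k$. In these coordinates Theorem 1 finds every direction of concavity.

**Corollary 2.** *Let $f(k,b)=\rho(k+b,k)$ for integers $k,b\ge0$, and fix a nonzero integer direction $(i,j)$. Then $f$ is concave along all lattice lines in this direction, for all $0<p_{01}\le p_{11}<1$, if and only if $ij\le0$.*

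*Proof.* Operations (d) and (a) are the steps $(-1,0)$ and $(0,1)$. Dividing (3) by $T$ and taking limits gives
$$f(z)+f(z+e+e')\le f(z+e)+f(z+e')$$
when each of $e,e'$ is one of these steps and the four points lie in the quadrant. By telescoping, the same holds when $e,e'$ are nonnegative integer combinations of the steps. Taking $e=e'$ gives concavity whenever $ij\le 0$.

Conversely, let $i,j>0$, and put $k=i$, $n=i+j$. Fix $\omega_o\in(0,1)$, start the channels in stationarity, and let $Z\sim\mathrm{Bin}(n,\omega_o)$. Even with full knowledge of the channels, the throughput is at most $E\min(k,Z)$.

Now divide time into frames of $L>n$ slots. In each frame, scan all channels during the first $n$ slots, and then hold as many good ones as possible. Some channel changes state during the frame with probability at most $nL(1-\lambda)$. Letting $\lambda\to1$ and then $L\to\infty$ shows that $\rho(n,k)\to E\min(k,Z)$.

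Since $0<k<n$, an independent copy $Z'$ satisfies $E\min(2k,Z+Z')>2E\min(k,Z)$. Thus $f(0,0)+f(2i,2j)>2f(i,j)$ for $\lambda$ near $1$. $\square$

## V. Increasing Returns under Negative Correlation

Now let $p_{11}<p_{01}$. A channel seen bad is attractive one slot later, with belief $p_{01}$. A channel seen good is attractive two slots later, with belief
$$q:=\tau(p_{11})=\omega_o+\lambda^2(1-\omega_o),\qquad p_{11}<\omega_o<q\le p_{01}.$$
A single radio therefore has two attractive channels in some slots and none in others. Several radios can share the surplus. Put
$$s=\frac1{1+p_{01}-q},\qquad m=s\,p_{01},\qquad \delta=s(1-\lambda^2)(q-\omega_o).$$

**Theorem 2.** *Let $p_{11}<p_{01}$.*

1. *For $T=3$, $\beta>0$ and six channels of belief $\omega_o$, we have $V^2>2V^1$.*
2. *If $\gamma>0$, then for all $k\ge1$ and $n\ge2k$,*
$$mk-\frac{\sqrt k}{\gamma}\ \le\ \rho(n,k)\ \le\ mk-\frac{\delta\gamma}{8}\sqrt k.\tag{6}$$
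*In particular, $\rho(n,k)>k\,\rho(n,1)$ whenever $k>64/(\delta^2\gamma^4)$ and $n\ge 2k$.*

Since $V^0=0$, part 1 contradicts concavity of the value in $k$, and part 2 does the same for throughput. Both parts concern optimal policies, which need not be greedy here [2].

The bound $\rho(n,k)\le mk$ is due to Liu and Zhao [4]. The next lemma shows that no supply of channels lets a policy reach it. Its proof is in the Appendix.

**Lemma 5.** *If $p_{11}<p_{01}$ and $\gamma>0$, the upper bound in (6) holds for all $1\le k\le n$.*

*Proof of Theorem 2.* **Part 1.** We first solve the one-radio problem. In slot 2 the channel already sensed has belief $x\in\{p_{11},p_{01}\}$, and the others have belief $\omega_o$. Sensing it again, and then choosing the best channel in slot 3, yields
$$\psi(x)=x+\beta\,[\,x\omega_o+(1-x)p_{01}\,].$$
The function $\psi$ is increasing. If $x=p_{11}$, a new channel yields at least $\psi(\omega_o)\ge\psi(x)$. If $x=p_{01}$, a new channel yields exactly $\psi(\omega_o)\le\psi(x)$, because $\tau(p_{01})\le\omega_o$. So in slot 2 it is optimal to move after a good observation and to stay after a bad one. This policy needs only three channels.

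Run two copies of it on disjoint triples of channels, earning $2V^1$. With probability $\omega_o(1-\omega_o)^2p_{01}>0$, the first radio sees good then bad, while the second sees bad then good. In slot 3 the first radio then takes a channel of belief $p_{01}$ and leaves one of belief $q$ unused. The second has nothing better than $\omega_o$. Giving it the unused channel shows that
$$V^2\ge2V^1+\beta^2\omega_o(1-\omega_o)^2p_{01}(q-\omega_o)>2V^1 .$$

**Part 2.** By Lemma 5, only the lower bound remains. Take $n'=\lfloor k(1+m)\rfloor\le2k$ reference channels, and sense each of them unless its belief is $p_{11}$. Each belief is a Markov chain on $\{p_{01},p_{11},q\}$. Since $(1-m)p_{01}+mq=m$, this chain has stationary distribution $(1-m,m,m)/(1+m)$. Start the beliefs independently in this distribution.

The reference reward per slot is $n'm/(1+m)\ge mk-\tfrac12$. The number sensed is $D_t\sim\mathrm{Bin}(n',1/(1+m))$, whose mean and variance are at most $k$. Therefore
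$$E(D_t-k)^+\le\tfrac12E|D_t-ED_t|\le\tfrac12\sqrt k .$$
Lemma 1 and $\gamma\le\frac12$ give
$$\rho(n,k)\ge mk-\tfrac12-\tfrac12(1+1/\gamma)\sqrt k\ge mk-\sqrt k/\gamma .$$
Comparing this with $\rho(n,1)\le m-\delta\gamma/8$ proves the last assertion. $\square$

## VI. Discussion

For $\beta<1$, Theorem 1 and Corollary 1 extend to the infinite horizon by letting $T\to\infty$.

They also solve an allocation problem. Suppose radios must be assigned permanently to several bands, each with its own size and its own parameters $p_{11}\ge p_{01}$. By Corollary 1, the marginal values within each band are nonincreasing. It is therefore exactly optimal to assign radios one at a time to the band with the largest marginal value. Killian et al. [9] study such budget splitting for general restless bandits. They prove monotonicity of the true value, and use concavity of its Lagrangian bound in place of concavity of the value itself.

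Weber's submodularity theorem [8] allows the arms to differ, but requires a single play and frozen passive arms. Theorem 1 allows restless arms and any number of plays, but requires identical arms. A single exceptional channel can break it.

To see this, take $T=2$ and $\beta=1$. Let five channels have $p_{01}=0$, $p_{11}=1$ and belief $\frac12$. Let a sixth have $p_{01}=p_{11}=1$ and belief $\frac58$. For $1\le k\le3$, sensing $j\in\{k-1,k\}$ of the first five in slot 1 and acting optimally in slot 2 yields
$$\tfrac j2+\tfrac58(k-j)+1+\tfrac{k-1}2+\tfrac12E\min\{k-1,\mathrm{Bin}(j,\tfrac12)\}.$$
Thus $(V^1,V^2,V^3)=(26,46,67)/16$, and the third radio is worth more than the second.

The sign pattern in Corollary 1 is the one Shapley [11] found for the static assignment problem. Weber [12] proved an analogous result on the marginal benefit of servers in a queue. Raman, Shi and Fang [10] give conditions for submodularity in the state vector, at a fixed budget, for fully observed two-state arms. Square-root gaps from a relaxation bound also arise in finite-state restless bandits [13], [14]. In (6) the gap holds for every $k$ and uniformly in $n$, which is what rules out concavity.

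Theorem 1 is not limited to sensing. Suppose each arm is an information source whose age grows by one per slot. Playing it resets the age to one with a fixed probability, and its reward is a bounded nonincreasing function of its age. After rescaling, this is an ordered bandit satisfying (M), and its value is symmetric and nonincreasing in the ages.

Condition (G) follows from a familiar coupling (compare [15]). Given a top set $A$ and another set $A'$ of the same size, pair the arms of $A\setminus A'$ with those of $A'\setminus A$, and give paired arms the same success indicator. On each success, $A$ resets the older arm of the pair. Hence the optimal freshness reward is also concave in the number of transmissions per slot.

Two questions remain open for $p_{11}<p_{01}$. We have not determined whether $\rho(n,k)$ is concave in $n$. Nor have we determined whether the long-run failure of concavity in $k$ always appears at $k=2$ for large $n$.

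## VII. Conclusion

We asked whether radios have diminishing returns in multichannel opportunistic access. For identical two-state channels, they do so in every system exactly when $p_{11}\ge p_{01}$. The positive result is one case of a general implication: for identical monotone restless arms, optimality of the priority rule makes arms substitutes, plays substitutes, and arms and plays complements.

## Appendix

*Proof of Lemma 1.* The user pairs each reference channel with a distinct real channel and simulates the reference system. Each pair is marked *aligned* or *unaligned*, and all pairs start unaligned.

In slot $t$ the reference policy requests $D_t$ channels. The user grants the first $\min(D_t,k)$ requests and senses the corresponding real channels. Any remaining radios sense other channels, and their observations are discarded. Reference outcomes are generated as follows.

- A granted request on an aligned pair receives the real outcome.
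- Every other request receives the outcome of a fresh coin, whose bias is the reference belief.

A refused request makes its pair unaligned. A granted request on an unaligned pair aligns it if the coin agrees with the real outcome. Marks do not change otherwise.

Condition on the retained history, which consists of the initial reference state, the coins and the undiscarded observations. The real channels are conditionally independent. By induction, the real and reference beliefs of an aligned pair coincide. The reference outcomes are therefore conditionally independent with the correct probabilities, so the simulation has the law of the reference system.

The expected number of refusals is $R$. Hence the expected number of changes from unaligned to aligned is at most $n+R$. From slot 2 on, every coin has bias in $[\gamma,1-\gamma]$, so each granted request on an unaligned pair aligns it with probability at least $\gamma$. Counting slot 1 separately, the expected number of such requests is at most $n+(n+R)/\gamma$.

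The user collects the reference reward on every granted aligned request. Its expected reward is thus at least $J-R-n-(n+R)/\gamma$. Randomized history-dependent policies earn at most $V^k(\bar\omega)$, which proves the lemma. $\square$

*Proof of Lemma 5.* Fix a policy, and let $G_t$ be the number of good channels it finds in slot $t$.

**Step 1: the shortfall from $mk$ is a sum of losses.** Let $h(\omega)=s\max\{\omega,\tau(\omega)\}\in[0,1]$. Then $h(p_{11})=sq$ and $h(p_{01})=m$. Since $1-s(p_{01}-q)=s$, a sensed channel satisfies
$$\omega+\omega h(p_{11})+(1-\omega)h(p_{01})-h(\omega)=m-\ell_1(\omega),\qquad \ell_1(\omega):=s(\tau(\omega)-\omega)^+ .$$
Since $\tau(\omega)-\omega_o=\lambda(\omega-\omega_o)$ and $\lambda<0$, an unsensed channel satisfies
$$h(\tau(\omega))-h(\omega)=-\ell_0(\omega),\qquad \ell_0(\omega):=s(1-\lambda^2)(\omega-\omega_o)^+ .$$
Let $L^1_t$ be the sum of $\ell_1$ over the channels sensed in slot $t$, and $L^0_t$ the sum of $\ell_0$ over the others. Summing the two identities over channels and slots gives
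$$E\sum_{t=1}^TG_t\le mkT+n-E\sum_{t=1}^T(L^1_t+L^0_t).\tag{7}$$

**Step 2: every drop in $G_t$ causes a loss.** We have
$$\ell_1(p_{11})=s(q-p_{11})\ge\delta,\qquad \ell_0(p_{01})\ge\ell_0(q)=\delta.$$
Suppose that $j$ of the $G_t$ channels found good in slot $t$ are sensed again in slot $t+1$. Then $L^1_{t+1}\ge\delta j$.

In slot $t+2$, the other $G_t-j$ of them have belief $q$. The $k-G_{t+1}$ channels found bad in slot $t+1$ have belief $p_{01}$. These two groups are disjoint, and only $k$ channels can be sensed. So at least $(G_t-G_{t+1}-j)^+$ of their members are unsensed. Consequently
$$L^1_{t+1}+L^0_{t+2}\ge\delta\,(G_t-G_{t+1})^+ .$$
Using $x^+=(|x|+x)/2$ and telescoping,
$$\sum_{t=1}^T(L^1_t+L^0_t)\ge\frac\delta2\sum_{t=1}^{T-2}|G_{t+1}-G_t|-\frac{\delta k}2.\tag{8}$$

**Step 3: no policy can keep $G_t$ steady.** Condition on the history through slot $t\ge1$ and on the set sensed in slot $t+1$. Then $G_t$ is fixed, while $G_{t+1}$ is a sum of $k$ independent Bernoulli variables with means in $[\gamma,1-\gamma]$.

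Let $Z$ be the difference of two conditionally independent copies of $G_{t+1}$. It is a sum of $k$ independent symmetric variables with values in $\{-1,0,1\}$. Writing $\sigma^2=EZ^2$, we have
$$\gamma k\le\sigma^2\le k/2,\qquad EZ^4\le\sigma^2+3\sigma^4\le4k\sigma^2 .$$
Hölder's inequality gives
$$E|Z|\ge\frac{\sigma^3}{(EZ^4)^{1/2}}\ge\frac{\gamma\sqrt k}{2}.$$
By the triangle inequality, $E|G_{t+1}-G_t|\ge\frac12E|Z|\ge\gamma\sqrt k/4$.

Substituting this into (8) and then (7), dividing by $T$ and letting $T\to\infty$, we obtain $\rho(n,k)\le mk-\delta\gamma\sqrt k/8$. $\square$
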